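\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Brownian efficiency of the high, low and close\\ for heavy-tailed random walks: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For zero-drift Brownian motion, the open, high, low and close of a time window carry about $8.471$ times as much Fisher information on the variance as the open and close alone. Prices, however, move in finitely many non-Gaussian steps, and this biases the high and the low. Suppose that each of $n$ independent windows consists of $N$ i.i.d.\ centered steps. Their unknown law has $p$-th absolute moment at most $K$ and a density at least $1/K$ on $[-1,1]$, where $p>2$ and a large enough $K$ are given. We prove that, as $n,N\to\infty$, the minimax mean squared relative error for the variance per window is asymptotic to the Brownian Cram\'er--Rao bound if and only if $n=o(N^{p-2})$.

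Below this threshold the bound is attained without knowing the step law, and with only a lower bound on $N$. At or above it, the bound cannot be attained uniformly over the class even if $N$ is known. For $p\ge3$ the estimator is calibrated on the windows whose high or low is close to the open.

\medskip
\noindent{\bf Keywords and phrases:} Garman--Klass, random walk, volatility, ladder heights, adaptive estimation.

\noindent{\bf MSC2020:} 62G20, 60G50, 62P05
\end{abstract}

\section{Introduction}

Highs and lows are used in volatility estimation because they shorten the record that is needed. Under zero-drift Brownian motion the estimator of Garman \& Klass (1980) has efficiency $7.4$ relative to the mean squared return. Meilijson (2011) raised this to $7.7322$, and evaluated numerically the Cram\'er--Rao limit as $8.471$. He then turned to a more realistic model, a random walk with $N$ heavy-tailed steps per window, and fitted estimators to it by simulation. The fitted coefficients vary considerably with $N$ and with the step law, and the data report neither. The present paper determines when this ignorance is asymptotically free of cost.

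\medskip
\noindent{\bf The model}. Let $S_k=\xi_1+\dots+\xi_k$ and $S_0=0$, where the $\xi_i$ are i.i.d.\ with law $F$, mean $0$ and variance $s^2$. The data are $n$ independent copies of the {\em candle}
\[
Z_N=(c,h,l)=\Big(S_N,\ \max_{0\le k\le N}S_k,\ \min_{0\le k\le N}S_k\Big),
\]
and the parameter is $\sigma^2=Ns^2$. Fix $p>2$. Let $\cF$ be the class of centered, absolutely continuous laws with
\[
E|\xi|^p\le K,\qquad \mbox{density}\ \ge 1/K\ \mbox{ on }[-1,1].
\]
Here $K$ is any constant for which the standard normal law satisfies both inequalities strictly. Symmetry is not assumed. The normalized minimax risk is
\[
\cR(n,N)=\inf_{\hat\sigma^2}\ \sup_{F\in\cF}\ n\,E\big(\hat\sigma^2/\sigma^2-1\big)^2 .
\]
Define $\overline\cR(n,N)\ge\cR(n,N)$ in the same way, but with the supremum extended to all numbers of steps $N'\ge N$, and $\sigma^2=N's^2$. This is the risk when only a lower bound on the number of steps is known.

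Let $I$ be the Fisher information on the variance in one Brownian candle, at variance $1$. Meilijson's evaluation is $1/I\approx0.2361$, that is, efficiency $2I\approx8.471$. The proofs do not use this numerical value.

\begin{theorem}\label{main}
Let $n\to\infty$ and $N\to\infty$.
\begin{enumerate}
\item[(i)] In all cases, $\liminf\cR(n,N)\ge1/I$.
\item[(ii)] If $n/N^{p-2}\to0$, then $\overline\cR(n,N)\to1/I$.
\item[(iii)] If $\liminf n/N^{p-2}>0$, then $\liminf\cR(n,N)>1/I$.
\end{enumerate}
Hence each of $\cR$ and $\overline\cR$ tends to $1/I$ if and only if $n=o(N^{p-2})$.
\end{theorem}

For example, Student's law with $\nu>2$ degrees of freedom lies in $\cF$ for every $p<\nu$ and large $K$. So it admits Brownian efficiency whenever $n=O(N^a)$ with $a<\nu-2$, by an estimator that is not told the shape of the law.

\medskip
\noindent{\bf Earlier corrections for discreteness}. Optimal estimators have been developed for continuously observed paths. Examples are the maximum likelihood estimator of Ball \& Torous (1984), the best homogeneous estimators of Saichev, Sornette \& Filimonov (2009), and the spot estimators of Bollerslev, Li \& Li (2024). The maximum of a Gaussian walk falls short of the Brownian one by a relative amount of order $N^{-1/2}$ (Asmussen, Glynn \& Pitman (1995)). Rogers \& Satchell (1991) and Christensen \& Podolskij (2007) correct for this when $N$ is known and the steps are Gaussian, or locally so. Kumar \& Maheswaran (2014) derive, for double exponential steps, a correction that does not involve $N$. It makes use of windows in which an extreme equals the open or the close, and is the closest precursor known to us of the idea used below. Duval \& Hoffmann (2011) study efficiency as the number of steps per window grows, for closes alone and a known step law.

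The coefficient of $N^{-1/2}$ depends on the step law through its ladder heights (Siegmund (1985), Comtet \& Majumdar (2005)). A correction made for the wrong law therefore leaves, in general, a bias that matters once $n$ is comparable with $N$. For $p>3$, Theorem~\ref{main} goes past this barrier. Given enough moments, $n$ may be any power of $N$, with no loss even in the constant.

\medskip
\noindent{\bf The data calibrate themselves}. The renewal function of the ladder heights satisfies an exact linear equation in the law of $(c,h)$, in which $N$ does not appear. Near the origin this equation involves only windows whose high is close to the open. The key estimate, Lemma~\ref{stab}, shows that the mean of a smooth function of the whole candle is controlled, up to an error of order $N^{-(p-2)/2}$, by the two renewal functions on $[0,\alpha\sqrt N]$. Estimating them there adds an error of order $\alpha^{1/4}n^{-1/2}$, and $\alpha$ may be arbitrarily small. No expansion of the bias is needed.

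\medskip
\noindent{\bf Why there is a threshold}. The class $\cF$ allows a fraction of order $N^{-(p-2)/2}$ of the windows to contain a step of order $\sqrt N$. At the threshold this fraction is of order $n^{-1/2}$. Such steps cannot then be reliably detected from the candles, and an estimator that is efficient for Gaussian steps gives them too little weight.

\medskip
\noindent{\bf Scope}. The results are asymptotic and assume zero drift and i.i.d.\ steps. The estimator uses $p$ and $K$. For $p\ge3$ it requires a minimization over $\cF$, whose computation is not addressed. The value of the risk beyond the threshold is not identified. Section~\ref{deriv} proves (ii), Section~\ref{lower} proves (i) and (iii), and three lemmas are deferred to the Appendix.

\section{Derivation}\label{deriv}

Constants $C$ may depend on $p$, $K$, a fixed test function $\psi$ and fixed exponents. They never depend on $n$, $N$, the cutoff $L$ introduced below, or the laws involved. The $L^1$ and total variation norms are both written $\|\cdot\|_1$. Put $\nabla_tg(x)=g(x+t)-g(x)$ and $\one=(1,1,1)$. A check mark denotes reflection about $0$, and $F^\lambda$ is the law of $\lambda\xi$. By a change of unit, estimates for laws in $\cF$ extend to their rescalings with $1/C\le\lambda\le C$. Note that $1/C\le s\le C$ on $\cF$.

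\subsection{Ladder heights: an exact equation for the high and the close}

Let $H_+$ and $H_-$ denote the absolute values of the first ascending and descending ladder heights, and also their laws. Let $\mu_\pm$ be their means and $U_\pm=\sum_{k\ge0}H_\pm^{*k}$ their renewal measures. Signs are omitted in statements valid for both. The Wiener--Hopf factorization (Feller (1971), Chapters XII and XVIII) gives
\begin{equation}\label{WH}
\delta_0-F=(\delta_0-H_+)*(\delta_0-\check H_-),\qquad s^2=2\mu_+\mu_-,
\end{equation}
and $P(H_+>x)=\int P(\xi>x+y)\,U_-(dy)$. The first step alone gives $H$ a density at least $1/K$ on $(0,1]$. Therefore
\begin{equation}\label{ladder}
U([x,x+1])\le C,\qquad EH^{p-1}\le C,\qquad 1/C\le\mu\le C .
\end{equation}

Put $V(x)=\mu\,U([0,x])$, which vanishes for $x<0$ and has $V(0)=\mu$. By Wald's identity, $\rho(x)=V(x)-x$ is the mean overshoot over the level $x\ge0$. If $p\ge3$, then $0\le\rho\le EH^2/\mu\le C$ (Lorden (1970)).

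By (\ref{WH}), $(\delta_0-F)*V_+$ vanishes on $[0,\infty)$. This is the classical harmonicity of the renewal function. Iterating it $N$ times gives
\begin{equation}\label{harm}
V_+(x)=E[V_+(x-c);\,h\le x],\qquad x\ge0 .
\end{equation}
The same holds for $V_-$, with $(-c,-l)$ in place of $(c,h)$.

Let $a(y)=P(H>y)/\mu$ for $y\ge0$, and $a(y)=0$ for $y<0$. This probability density has distributional derivative $a'=(\delta_0-H)/\mu$. Hence
\begin{equation}\label{aa}
a'*V=1_{[0,\infty)},\qquad F-\delta_0=\tfrac12s^2\,(a_+*\check a_-)'' .
\end{equation}

\begin{lemma}\label{unif}
Uniformly in $F\in\cF$:
\begin{enumerate}
\item[(a)] $P(\max_{j\le k}S_j\le x)\le C(1+x)/\sqrt k$ for $x\ge0$ and $k\ge1$.
\item[(b)] For each $\theta\in(0,1)$, all real $t$ and all $k\ge0$,
\[
\|{\rm law}(Z_k+t\one)-{\rm law}(Z_k)\|_1\le C\big((1+|t|)/\sqrt{k+1}\big)^\theta .
\]
\item[(c)] If $p\ge3$, then $|\rho(x+t)-\rho(x)|\le C\min\{(1+t)x^{2-p},\,x^{3-p}\}$ for $x\ge1$ and $t\ge0$.
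\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\subsection{The effect of one step on the candle}

Fix $\psi\in C_c^\infty(\mathbb R^3)$. Let $\chi=\psi(\cdot/b)$, where $1/C\le b/\sqrt N\le C$. Let $F$ and $G$ be laws in $\cF$, possibly rescaled. Define $\Gamma_i(x)$ as the mean of $\chi(Z_N)$ when the first $i-1$ steps have law $F$, step $i$ equals $x$, and the remaining steps have law $G$. Put $\Gamma=\sum_{i=1}^N\Gamma_i$. Replacing the steps one at a time, as in Lindeberg's method, gives
\begin{equation}\label{lind}
E_F\chi(Z_N)-E_G\chi(Z_N)=\int\Gamma\,d(F-G).
\end{equation}

\begin{lemma}\label{kernel}
$\Gamma''$ is a finite signed measure, and for each $\theta\in(0,1)$,
\[
\|\nabla_t\nabla_u\Gamma''\|_1\le CN^{1/2-\theta}(1+|t|)^\theta(1+|u|)^\theta .
\]
\end{lemma}

\pf Put the origin at the position just before step $i$. Let $Z'$ be the candle of the first $i-1$ steps, traversed backwards from there. Let $Z''$ be the candle of the last $N-i$ steps. These are independent, and $\Gamma_i(x)=E\Phi(Z',Z''+x\one)$, where
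\[
\Phi(z',z'')=\chi(c''-c',\ h'\vee h''-c',\ l'\wedge l''-c').
\]
For fixed $z'$ and $z''$, the map $x\mapsto\Phi(z',z''+x\one)$ is supported on an interval of length $C\sqrt N$. Its second derivative is $O(1/N)$, apart from two atoms of size $O(N^{-1/2})$. So that derivative has total variation at most $CN^{-1/2}$.

The function $\Phi$ is unchanged when both arguments are translated by the same multiple of $\one$. Thus
\[
\Gamma_i(x+t+u)=E\Phi(Z'-t\one,\ Z''+u\one+x\one).
\]
We may therefore let $\nabla_t$ act on the law of $Z'$ and $\nabla_u$ on the law of $Z''$. By Lemma~\ref{unif}(b),
\[
\|\nabla_t\nabla_u\Gamma_i''\|_1\le CN^{-1/2}(1+|t|)^\theta(1+|u|)^\theta\,[i(N-i+1)]^{-\theta/2}.
\]
Sum over $i$. \eop

Define the bilinear form $\langle g_1,g_2\rangle=\int(g_1*\check g_2)(x)\,\Gamma''(dx)$. By (\ref{aa}),
\begin{equation}\label{form}
\int\Gamma\,dF-\Gamma(0)=\tfrac12s^2\langle a_+,a_-\rangle .
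\end{equation}
With $\Gamma$ held fixed, this identity applies equally to any other step law under consideration. Moreover $\langle g,a\rangle=\int g\kappa$, where $\kappa=a*\Gamma''$. The next lemma describes $\kappa$. It holds also for $\check\Gamma$, so it can be used in either argument of the form.

\begin{lemma}\label{dyadic}
Let $\kappa=a*\Gamma''$, where $a$ comes from any law in $\cF$, possibly rescaled.
\begin{enumerate}
\item[(a)] For each $\gamma\in(0,1)$ and all $y\ge0$, $|\kappa(y)-\kappa(0)|\le CN^{-\gamma/2}(1+y)^\gamma$.
\item[(b)] Fix $\eta\in(0,1/2]$ and let $1\le L\le\sqrt N$. Suppose that $|W|\le D$, and that $|\nabla_tW|\le D(r/L)^\eta$ whenever $r\ge1$ and $0\le t\le r$. Then for $t,u\ge0$,
\[
\Big|\int W\,\nabla_t\nabla_u\kappa\Big|\le C(1+t)(1+u)\,N^{-3/8}L^{-1/4}D .
\]
\end{enumerate}
\end{lemma}

\pf Write $A=N^{1/2-\theta}$. The function $\kappa$ is integrable and right-continuous, and it satisfies the bound of Lemma~\ref{kernel} in place of $\Gamma''$. Let
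\[
M_jg(y)=2^{-j}\int_0^{2^j}g(y+x)\,dx,\qquad\mbox{so that}\qquad (M_jg)'=2^{-j}\nabla_{2^j}g .
\]
Let $\Pi_j=M_1^2\cdots M_j^2$, with $\Pi_0$ the identity. Then for every $m\ge0$,
\begin{equation}\label{tele}
\kappa=\sum_{j<m}(1-M_{j+1}^2)\Pi_j\kappa+\Pi_m\kappa .
\end{equation}

(a) Take $2\theta-1=\gamma$, so that $A=N^{-\gamma/2}$. An integrable function of bounded variation is bounded by its total variation. Hence
\[
\sup|\nabla_t\Pi_j\kappa|\le CA(1+t)^\theta2^{j(\theta-1)} .
\]
For $j\ge1$ this comes from differentiating one factor $M_j$. For $j=0$ it comes from $a'=(\delta_0-H)/\mu$ and (\ref{ladder}). So the $j$-th term of the sum in (\ref{tele}) is bounded by $CA2^{j\gamma}$. Choose $2^m\le1+y<2^{m+1}$ and apply $\nabla_y$ to (\ref{tele}).

(b) Take $2-2\theta=\eta/2$ and $2^m\le L<2^{m+1}$. Since $\|\nabla_tM_jg\|_1\le t2^{-j}\|\nabla_{2^j}g\|_1$, we have for all $j\ge0$
\[
\|\nabla_t\nabla_u\Pi_j\kappa\|_1\le CA(1+t)(1+u)2^{-j\eta/2}.
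\]
Insert (\ref{tele}) in the integral and move $1-M_{j+1}^2$ onto $W$. This produces a function bounded by $CD(2^j/L)^\eta$. In the last term use $|W|\le D$. The resulting geometric sum is at most $C(1+t)(1+u)DAL^{-\eta/2}$. Finally,
\[
AL^{-\eta/2}=N^{-1/2}(\sqrt N/L)^{\eta/2}\le N^{-3/8}L^{-1/4}.
\]
\eop

\subsection{Dependence on the number and the law of the steps}

For $v>0$, put
\[
\Psi_{F,N}(v)=E_F\,\psi\big(\sqrt v\,Z_N/(s_F\sqrt N)\big),\qquad \Psi(v)=E\psi(\sqrt v\,Z),
\]
where $Z$ is the standard Brownian candle. From now on $\gamma=p-2$ if $p<3$, and $\gamma=3/4$ if $p\ge3$. For $p\ge3$ define
\[
w(x)=\min\Big\{1,\frac{1+x}L\Big\}^{1/4},\qquad
D_L(F,G)=L^{3-p}+\max_\pm\ \sup_{x\ge0}\frac{|V_{G,\pm}(x)-V_{F,\pm}(x)|}{w(x)} .
\]
This is finite because $\rho$ is bounded. Since $s^2=2V_+(0)V_-(0)$,
\begin{equation}\label{sdiff}
|s_F/s_G-1|\le CL^{-1/4}D_L(F,G).
\end{equation}

\begin{lemma}\label{stab}
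Let $F,G\in\cF$, $N\ge2$ and $1/2\le v\le2$.
\begin{enumerate}
\item[(a)] $|\Psi_{F,N}(v)-\Psi_{F,N-1}(v)|\le CN^{-1-\gamma/2}$. Consequently $|\Psi_{F,N}(v)-\Psi(v)|\le CN^{-\gamma/2}$.
\item[(b)] If $p\ge3$ and $1\le L\le\sqrt N$, then
\[
|\Psi_{F,N}(v)-\Psi_{G,N}(v)|\le CN^{-3/8}L^{-1/4}D_L(F,G).
\]
\end{enumerate}
\end{lemma}

\pf We first bound the effect of rescaling. Let $a^\lambda(y)=a(y/\lambda)/\lambda$. If $\lambda\ge1$, then $\lambda a^\lambda\ge a$, because $a$ is nonincreasing on $[0,\infty)$. So $|a^\lambda-a|\le(\lambda a^\lambda-a)+(\lambda-1)a^\lambda$. Since $EH^{1+\gamma}\le C$, it follows that
\[
\int(1+y)^\gamma|a^\lambda-a|\,dy\le C|\lambda-1| .
\]
For $\lambda<1$, exchange the roles of $a$ and $a^\lambda$. As $a^\lambda-a$ has integral $0$, Lemma~\ref{dyadic}(a), used in each argument in turn, gives
\begin{equation}\label{scale}
|\langle a_+^\lambda,a_-^\lambda\rangle-\langle a_+,a_-\rangle|\le CN^{-\gamma/2}|\lambda-1| .
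\end{equation}

(a) Drop the index $F$, and let $1/2\le v\le4$. Build $\Gamma$ from the pair $(F,F)$, with $b=s\sqrt{N/v}$. A zero step does not change a candle, so
\[
\int\Gamma\,dF=N\Psi_N(v),\qquad \Gamma(0)=N\Psi_{N-1}(v-v/N).
\]
The derivative of $\int\Gamma\,dF^\lambda$ at $\lambda=1$ is the sum of the effects of rescaling each step. By the chain rule this is the effect of rescaling all of them, namely $2v\Psi_N'(v)$. Differentiation under the expectation is valid because $\chi(Z_N)$ is Lipschitz in the steps and the walk a.s.\ has no ties.

On the other hand, $\int\Gamma\,dF^\lambda-\Gamma(0)=\frac12\lambda^2s^2\langle a_+^\lambda,a_-^\lambda\rangle$ by (\ref{form}). Differentiating this and using (\ref{scale}) gives
\[
2v\Psi_N'(v)=2N\,[\Psi_N(v)-\Psi_{N-1}(v-v/N)]+O(N^{-\gamma/2}).
\]
Since $|\Psi_N''|\le C$, the left side is also $2N[\Psi_N(v)-\Psi_N(v-v/N)]+O(1/N)$. This proves the first claim at the point $v-v/N$. The second follows by summation and Donsker's theorem.

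(b) Let $\lambda=s_F/s_G$ and $D=D_L(F,G)$. Build $\Gamma$ from $(F,G^\lambda)$, with $b=s_F\sqrt{N/v}$. These two laws have the same variance, so (\ref{lind}) and (\ref{form}) give
\[
\Psi_{F,N}(v)-\Psi_{G,N}(v)=\tfrac12s_F^2\big[\langle a_{F,+},a_{F,-}\rangle-\langle a^\lambda_{G,+},a^\lambda_{G,-}\rangle\big].
\]
By (\ref{scale}) and (\ref{sdiff}), removing the superscripts $\lambda$ costs at most $CN^{-3/8}L^{-1/4}D$. We then change one argument at a time. It remains to bound $\int(a_F-a_G)\kappa$ for either sign.

Put $W=V_G-V_F$. The first identity in (\ref{aa}) gives $a_F-a_G=a_F'*a_G'*W$. Thus, with independent ladder heights $H_F$ and $H_G$,
\begin{equation}\label{key}
\int(a_F-a_G)\,\kappa=\frac1{\mu_F\mu_G}\,E\int W\,\nabla_{H_F}\nabla_{H_G}\kappa .
\end{equation}
We check the hypotheses of Lemma~\ref{dyadic}(b), with $\eta=1/(4p-4)$ and $CD$ in place of $D$. Clearly $|W|\le D$, which also settles the case $r>L$. Let $1\le r\le L$ and $0\le t\le r$, and put $x_0=L(r/L)^{1/(p-1)}\ge r$. For $x\le x_0$, the definition of $D$ gives
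\[
|\nabla_tW(x)|\le CD(x_0/L)^{1/4}=CD(r/L)^\eta .
\]
For $x>x_0$, Lemma~\ref{unif}(c) gives
\[
|\nabla_tW(x)|\le Crx_0^{2-p}=CL^{3-p}(r/L)^{1/(p-1)}\le CD(r/L)^\eta .
\]
Now apply Lemma~\ref{dyadic}(b) in (\ref{key}) and use (\ref{ladder}). \eop

\subsection{Fitting the renewal functions}

Let $p\ge3$, and let $E_n$ denote the average over $n$ candles. Measure the fit of a candidate law $G$ to (\ref{harm}) by
\[
Q_+(G)=\sup_{0\le x\le L}\frac{\big|E_n[V_{G,+}(x-c);\,h\le x]-V_{G,+}(x)\big|}{w(x)} .
\]
Define $Q_-$ likewise, and let $Q=\max(Q_+,Q_-)$. Choose $\hat G\in\cF$ with $Q(\hat G)\le\inf_\cF Q+1/n$. The choice can be made measurably, from a countable subclass whose pairs $(V_+,V_-)$ are dense for locally uniform convergence on $[0,\infty)$.

\begin{lemma}\label{fit}
There is $\alpha_0\in(0,1)$ such that, for $F\in\cF$ and $1\le L\le\alpha_0\sqrt N$,
\[
\big(E\,D_L(F,\hat G)^2\big)^{1/2}\le C\big(L\sqrt N/n\big)^{1/2}+CL^{3-p}.
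\]
\end{lemma}

\pf Let $X_G(x)=(E_n-E)[V_{G,+}(x-c);\,h\le x]$. Fix $1\le y\le2\sqrt N$. We have $V_G(x-c)=\int1\{c\le x-u\}\,dV_G(u)$, and $dV_G$ has bounded mass on unit intervals. Hence
\[
\sup_{G,\ x\le y}|X_G(x)|\le C\sum_{j\ge0}\ \sup_{x\le y,\ j\le u<j+1}\big|(E_n-E)1\{h\le x,\ c\le x-u\}\big| .
\]
The sets in the $j$-th term are quadrants contained in $B_j=\{h\le y,\ y-c\ge j\}$. A Vapnik--Chervonenkis class of subsets of $B_j$ has maximal deviation of $L^2$ norm at most $C(P(B_j)/n)^{1/2}$ (van der Vaart \& Wellner (1996), Theorems 2.6.7 and 2.14.1).

Let $Y_k=(y-S_k)1\{\max_{i\le k}S_i\le y\}$. By (\ref{harm}), $EY_k\le V_{F,+}(y)\le Cy$. Taylor's formula gives $E[(u-\xi)_+^3]\le u^3+3s^2u+E|\xi|^3$ for $u\ge0$. By induction, $EY_N^3\le y^3+CNy\le CNy$. The Cauchy--Schwarz inequality with weights $1+j^2/N$ now gives
\[
\sum_jP(B_j)^{1/2}\le CN^{1/4}\big(E[1+Y_N+Y_N^3/N]\big)^{1/2}\le CN^{1/4}y^{1/2}.
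\]
Let $\Xi$ be the supremum of $|X_G(x)|/w(x)$ over $G\in\cF$, $x\le L$ and both signs. Summing over dyadic $y\le2L$, we get
\[
(E\Xi^2)^{1/2}\le C\sum_y(L/y)^{1/4}(y\sqrt N/n)^{1/2}\le C(L\sqrt N/n)^{1/2}.
\]

By (\ref{harm}), $Q(F)\le\Xi$, and so $Q(\hat G)\le\Xi+1/n$. Let $W=V_{\hat G,+}-V_{F,+}$. For $x\le L$, equation (\ref{harm}) and Lemma~\ref{unif}(a) give
\begin{align*}
|W(x)|&\le(2\Xi+1/n)\,w(x)+P(h\le x)\sup|W|\\
&\le\big(2\Xi+1/n+CLN^{-1/2}\sup|W|\big)\,w(x).
\end{align*}
For $x>L$, Lemma~\ref{unif}(c) gives $|W(x)|\le|W(L)|+CL^{3-p}$. The minus sign is treated in the same way. Since $\sup|W|\le D_L(F,\hat G)<\infty$, for small $\alpha_0$ we obtain $D_L(F,\hat G)\le C(\Xi+1/n+L^{3-p})$. \eop

\subsection{The estimator, and the proof of part (ii)}

Fix $\varepsilon\in(0,1/10)$. Let $\dot\ell$ be the Brownian score for the variance, so that $\Psi'(1)=E[\psi(Z)\dot\ell(Z)]$. By approximating $\dot\ell/I$ in $L^2$, choose $\psi\in C_c^\infty$ with
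\[
\Psi'(1)=1,\qquad {\rm Var}\,\psi(Z)<1/I+\varepsilon .
\]
Lindeberg's condition holds uniformly on $\cF$, and hence so does Donsker's theorem. Thus there is $\beta\in(0,\varepsilon)$ such that, for large $N$, all $F\in\cF$ and all $v\in J=[1-2\beta,1+2\beta]$,
\begin{equation}\label{slope}
\Psi_{F,N}'(v)\ge1-\varepsilon,\qquad {\rm Var}\,\psi(\sqrt v\,Z_N/\sigma)\le1/I+2\varepsilon .
\end{equation}
Fix a small $\alpha>0$. The estimator is built in three steps, none of which uses $N$.

\begin{enumerate}
\item Let $\tilde\sigma$ be the median of $|c|$ over the first $\lceil\sqrt n\rceil$ candles, divided by the upper quartile of $N(0,1)$. Only the remaining candles are used afterwards.
\item If $p<3$, put $\hat\Psi=\Psi$. If $p\ge3$, fit $\hat G$ with $L=\alpha\tilde\sigma$, and put $\hat\Psi(v)=\Psi_{\hat G,N(v)}(v)$. Here $N(v)$ is the positive integer nearest to $v\tilde\sigma^2/s_{\hat G}^2$.
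\item Let $\bar\psi$ be the average of $\psi(Z_N/\tilde\sigma)$ over the candles. Put
\[
\hat v=\inf\{v\in J:\hat\Psi(v)\ge\bar\psi\},\qquad \hat\sigma^2=\hat v\,\tilde\sigma^2,
\]
with $\hat v=1+2\beta$ if the set is empty.
\end{enumerate}

Let $N$ be the true number of steps, and $v_0=\sigma^2/\tilde\sigma^2$. By the central limit theorem and Hoeffding's inequality, $P(|v_0-1|>\beta)$ is exponentially small in $\sqrt n$, uniformly for large $N$. With $n_0=\lceil\sqrt n\rceil$, Chebyshev's inequality gives $P(\tilde\sigma>y\sigma)\le2^{n_0}(C/y^2)^{n_0/2}$. So $E(\tilde\sigma/\sigma)^8$ is bounded for large $n$. As $\hat\sigma^2\le2\tilde\sigma^2$, the event $|v_0-1|>\beta$ contributes $o(1)$ to the normalized risk.

Condition now on $\tilde\sigma$, with $|v_0-1|\le\beta$. We claim that for large $N$,
\begin{equation}\label{calib}
|\hat\Psi(v)-\Psi_{F,N}(v)|\le\varepsilon|v-v_0|+\mathcal E\qquad\mbox{for all }v\in J,
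\end{equation}
where
\[
(E\mathcal E^2)^{1/2}\le C\alpha^{1/4}n^{-1/2}+C_\alpha N^{-(p-2)/2}
\]
and $C$ does not depend on $\alpha$. For $p<3$ this is Lemma~\ref{stab}(a).

Let $p\ge3$ and $D=D_L(F,\hat G)$. The number rounded in step 2 is $N(v/v_0)(s_F/s_{\hat G})^2$. Rounding at most doubles its distance from the integer $N$. So $N(v)$ is comparable with $N$, and by (\ref{sdiff}),
\[
|N(v)/N-1|\le C\big(|v-v_0|+L^{-1/4}D\big).
\]
Use Lemma~\ref{stab}(a) to pass from $N(v)$ to $N$, and Lemma~\ref{stab}(b) to pass from $\hat G$ to $F$. This gives (\ref{calib}) with $\mathcal E=CN^{-3/8}L^{-1/4}D$. Since $L$ is comparable with $\alpha\sqrt N$, Lemma~\ref{fit} gives the stated bound on $\mathcal E$.

Put $d=(|\bar\psi-\Psi_{F,N}(v_0)|+\mathcal E)/(1-2\varepsilon)$. By (\ref{slope}) and (\ref{calib}), on $J$ we have $\hat\Psi(v)>\bar\psi$ for $v>v_0+d$, and $\hat\Psi(v)<\bar\psi$ for $v<v_0-d$. Hence $|\hat v-v_0|\le d$.

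The conditional mean of $\bar\psi$ is $\Psi_{F,N}(v_0)$, and $\hat\sigma^2/\sigma^2=\hat v/v_0$. All the bounds hold uniformly over larger numbers of steps. If $n/N^{p-2}\to0$, we conclude that
\[
\limsup\overline\cR(n,N)^{1/2}\le\frac{(1/I+2\varepsilon)^{1/2}+C\alpha^{1/4}}{(1-2\varepsilon)(1-\varepsilon)} .
\]
Let $\alpha\to0$ and then $\varepsilon\to0$. Together with part (i), this proves (ii). \eop

\section{Heavy tailed random walks -- the lower bounds}\label{lower}

The Brownian bound is not automatically a bound for random walks, since information can be lost in a weak limit. The first lemma rules this out for Gaussian steps. Let $P_{N,v}$ be the law of $Z_N/\sqrt N$ under $N(0,v)$ steps, and let $\dot\ell_N$ be its score at $v=1$.

\begin{lemma}\label{LAN}
Under $P_{N,1}$, the variables $\dot\ell_N^2$ are uniformly integrable and their means tend to $I$. As $n,N\to\infty$ at any relative rate, the experiments $P_{N,v}^{\otimes n}$ are locally asymptotically normal at $v=1$, with information $I$ and central sequence $\zeta_n=n^{-1/2}\sum_{i\le n}\dot\ell_N(z_i)$.
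\end{lemma}

For $a\ge1$, let $Y_a$ be uniform on $\{a\le|x|\le a+1\}$. Let $G_N$ be the law of $Z_N/\sqrt N$ when the steps are standard normal, except for one at a uniformly chosen position, which is $\sqrt N\,Y_a$. Such a step is obvious in the full path. The next lemma says that it is not obvious in the candle, and that the score reacts to it too weakly.

\begin{lemma}\label{jump}
For each $a\ge1$,
\[
\sup_{N\ge36}\int\Big(\frac{dG_N}{dP_{N,1}}\Big)^2dP_{N,1}<\infty,\qquad
\sup_{N\ge36}\int\dot\ell_N\,dG_N\le(a+C_0)^2,
\]
where $C_0$ is an absolute constant.
\end{lemma}

Both lemmas are proved in the Appendix. We also use H\'ajek (1972), Theorem 4.1. Under local asymptotic normality with a real parameter, it states that any estimators $T_n$ satisfy
\[
\lim_{\delta\to0}\ \liminf_n\ \sup_{|v-1|<\delta}nE_v(T_n-v)^2\ge1/I .
\]
It also states that if equality holds with $\limsup$ in place of $\liminf$, then
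\begin{equation}\label{linear}
\sqrt n\,(T_n-1)-\zeta_n/I\to0\quad\mbox{in probability under }v=1 .
\end{equation}
Since $N(0,v)\in\cF$ for $v$ near $1$, part (i) follows with $T_n=\hat\sigma^2/N$.

\medskip
\noindent{\bf Proof of part (iii)}. Suppose that, along a subsequence, some estimators have maximal normalized risk tending to $1/I$. Then (\ref{linear}) holds for them.

The Brownian pair $(c,h)$ has density proportional to $v^{-3/2}(2h-c)e^{-(2h-c)^2/2v}$, whose information at $v=1$ is $3/2$. So $I\ge3/2$. Fix $a$ so large that
\[
a^2-\tfrac23(a+C_0)^2\ge1 .
\]
For a small $b>0$, let a step be $\sqrt N\,Y_a$ with probability $b/(N\sqrt n)$, and standard normal otherwise. The large steps add at most $b(a+1)^p(N^{p-2}/n)^{1/2}$ to the $p$-th moment. By the hypothesis of (iii), this law eventually lies in $\cF$ if $b$ is small enough. Its variance satisfies
\[
\sqrt n\,(s^2-1)\to b\,EY_a^2\ge ba^2 .
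\]

With probability tending to $e^{-b^2/2}$, no window contains more than one large step. Given this event, the normalized candles are i.i.d.\ with law $(1-\lambda)P_{N,1}+\lambda G_N$, where $\sqrt n\,\lambda\to b$. By Lemma~\ref{jump}, their likelihood ratio with respect to $P_{N,1}^{\otimes n}$ has second moment at most $(1+C_a\lambda^2)^n$, which is bounded. So (\ref{linear}) also holds under this conditional law.

By the Cauchy--Schwarz inequality and the two lemmas, $\dot\ell_N$ is uniformly integrable under $G_N$. Pass to a subsequence along which $\int\dot\ell_N\,dG_N\to g\le(a+C_0)^2$. Apply the central limit theorem to the Gaussian windows, and the weak law of large numbers to the others, whose number is $(b+o_P(1))\sqrt n$. This gives $\zeta_n\Rightarrow N(bg,I)$.

Thus $\sqrt n\,(T_n-s^2)$ is conditionally asymptotically normal, with variance $1/I$ and mean $b(g/I-EY_a^2)\le-b$. By Fatou's lemma, the lower limit of the normalized risk is at least
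\[
e^{-b^2/2}\,(1/I+b^2).
\]
For small $b$ this exceeds $1/I$, because $1/(2I)<1$. This is a contradiction. \eop

\section{Appendix -- proofs of Lemmas \ref{unif}, \ref{LAN} and \ref{jump}}

\subsection{Proof of Lemma \ref{unif}}

The couplings in (b) and (c) are of the classical Mineka and renewal types (see Lindvall (1992)). They are given in detail because uniform constants are needed.

(a) Let $\tau_\pm$ be the first ladder epochs, $z=1-1/k$ and $\beta_\pm=1-Ez^{\tau_\pm}$. The Wiener--Hopf factorization gives $\beta_+\beta_-=1/k$. The first passage time $\tau(x)$ above $x$ is a sum of ladder epoch increments. Their number is a stopping time with mean $U_+([0,x])$. By subadditivity of $j\mapsto1-z^j$ and Wald's identity,
\[
(1-e^{-1})\,P(\tau(x)>k)\le E[1-z^{\tau(x)}]\le C(1+x)\beta_+ .
\]
For $x=2s\sqrt k$, Kolmogorov's inequality gives $P(\tau(x)>k)\ge3/4$. So $\beta_+\ge1/(C\sqrt k)$, and the same holds for $\beta_-$. Hence $\beta_+=1/(k\beta_-)\le C/\sqrt k$, and (a) follows from the display.

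(b) Put $r=1+|t|$. We may assume that $t\ne0$ and $r\le\sqrt k$. Let $u=t/\lceil|t|\rceil$, and let $f$ be the step density. Run two walks from $0$ and from $t$. Give each of the step pairs $(x,x+u)$ and $(x+u,x)$ the density $\frac12\min\{f(x),f(x+u)\}$, and otherwise let the steps be equal.

The difference of the walks is a lazy simple symmetric walk on $u\mathbb Z$, which moves with probability at least $1/K$. So the meeting time $\tau$ satisfies $P(\tau>j)\le Cr/\sqrt j$. After $\tau$, let the walks move together.

Let $X$ be the largest modulus of either walk up to time $\tau$. For integers $y\ge2r$, Doob's inequality gives
\[
P(X>y)\le P(\tau>y^2)+CE[\tau\wedge y^2]/y^2\le Cr/y .
\]
Thus $E(1+X)^\theta\le Cr^\theta$. The two triples (end, maximum, minimum) agree if $\tau\le k/2$ and, by time $k$, the common path goes more than $2X$ above and more than $2X$ below the meeting point. By (a), this fails with probability at most
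\[
Cr/\sqrt k+CE\min\{1,(1+X)/\sqrt k\}\le C(r/\sqrt k)^\theta .
\]

(c) It suffices to prove the bound $Cx^{2-p}$ for $t\le1$. The rest follows by summation, using $\rho\le C$ for the second bound when $p=3$.

Run two renewal processes with step law $H$, from $0$ and from $-t$. Let $M\ge2\sup\rho$ be a constant. Repeat the following trial until the processes are at the same point.

If the leader is at $y$, advance the other process until it exceeds $y-M$. If it then also exceeds $y$, the trial ends. By Markov's inequality this has probability at most $1/2$. Otherwise the remaining gap $d$ is less than $M$. Give the trailing process $\lfloor2d\rfloor+1$ steps and the leader one step, and couple the two endpoints maximally. Since $H$ has density at least $1/K$ on $(0,1]$, the endpoints agree with probability at least $1/C$.

Whatever the past, a trial therefore succeeds with probability at least $1/C$, and the gap after it has conditional mean at most $C$. If a trial starts with gap $d_0$, the advance of the leading position has conditional $(p-1)$-th moment at most $C(1+d_0)$. Indeed, the $(p-1)$-th power of the last catching-up step is at most the sum of these powers over all catching-up steps, and Wald's identity and (\ref{ladder}) apply.

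So the advance in trial $k$, taken as $0$ if that trial does not occur, has $(p-1)$-th moment at most $C(1-1/C)^k$. By Minkowski's inequality, the meeting point $X\ge0$ satisfies $EX^{p-1}\le C$. Let the processes coincide from there on. Their overshoots over $x$ are equal if $X\le x$, and otherwise both lie in $[0,X-x]$. Hence
\[
|\rho(x+t)-\rho(x)|\le E(X-x)_+\le Cx^{2-p}.
\]
\eop

\subsection{The density of the Gaussian candle}

Describe the normalized candle $Z_N/\sqrt N$ by its close $c$ and its two {\em wicks},
\[
\Delta_+=h-\max(c,0),\qquad \Delta_-=\min(c,0)-l .
\]
Up to the sign of $c$, these are the three interval lengths used by Meilijson (2011). The range is $R=|c|+\Delta_++\Delta_-$. Either wick may vanish, so we use the dominating measures
\[
\pi_N=dc\,(d\Delta_++N^{-1/2}\delta_0)(d\Delta_-+N^{-1/2}\delta_0).
\]

For $j\ge1$ and $0<y\le r$, let $q_j^r(y)$ be the density at $y$ of $S_j$ on the event that $S_1,\dots,S_{j-1}\in(0,r)$. Set $q_0^r(y)=1\{y=0\}$, and $q_j^r(0)=0$ for $j\ge1$. Cut the path at its two extremes into three {\em legs}, and read each outer leg away from its extreme. The density of $P_{N,v}$ with respect to $\pi_N$ is then
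\begin{equation}\label{legs}
N^{3/2}\sum\ \sum_{j_1+j_2+j_3=N}q^r_{j_1}(y_1)\,q^r_{j_2}(y_2)\,q^r_{j_3}(y_3),\qquad y_2=r=R\sqrt N .
\end{equation}
The outer sum has two terms, one for each order of the extremes. In one, $(y_1,y_3)=\sqrt N(\Delta_+,\Delta_-)$. In the other, $(y_1,y_3)=\sqrt N(|c|+\Delta_+,|c|+\Delta_-)$.

\subsection{Proof of Lemma \ref{LAN}}

Let $f_{N,v}$ be the density of $P_{N,v}$ with respect to the fixed measure $\pi_1$. Let $f_v$ be that of the Brownian candle with variance $v$.

\medskip
\noindent{\em Step 1: $\|f_{N,v}-f_v\|_1\le CN^{-1/80}$ for $v>0$.} By scaling, take $v=1$. Obtain the normalized walk by sampling a Brownian motion $B$ on $[0,1]$. Divide $[0,1]$ into $M=\lfloor N^{1/20}\rfloor$ equal blocks, and let $\epsilon=N^{-1/3}$. Let $E_{ij}$ be the event that $B$ has its maximum in block $i$ and its minimum in block $j$.

By the arcsine law, an extreme lies in an end block with probability $O(M^{-1/2})$. If the extremes lie in equal or adjacent blocks, then $|B_1|$ is at most the oscillation of $B$ over two adjacent blocks. This has probability $O(M^{-1/4})$.

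For any other pair $(i,j)$, choose one further block before, one between and one after blocks $i$ and $j$. Let $X\in\mathbb R^3$ be the increments of $B$ over these three blocks. Write $B$ as the piecewise linear function carrying these increments plus an independent remainder. Consider the vector
\[
(B_1,\ \mbox{maximum over block }i,\ \mbox{minimum over block }j)
\]
and its sampled version. Each equals $AX$ plus a function of the remainder, with the same invertible $0$--$1$ matrix $A$. So the sampled vector minus the continuous one, call it $d$, depends only on the remainder.

Form $B'$ by replacing $X$ with $X+A^{-1}d\,1\{|d|\le2\epsilon\}$. Then $\sup|B'-B|\le C\epsilon$, and the laws of $B$ and $B'$ differ by at most $C\epsilon\sqrt M$ in total variation.

Discard the event that sampling changes some block extreme by more than $\epsilon$, or that two block maxima or two block minima of $B$ are within $C\epsilon$ of each other. Its probability is at most $C\epsilon M^{5/2}$, because, given the path before a block, the block maximum has density at most $\sqrt M$. Off this event, $B\in E_{ij}$ if and only if $B'\in E_{ij}$, and in that case the sampled candle of $B$ equals the candle of $B'$. Summing over the pairs gives a total distance of at most $C(\epsilon M^{9/2}+M^{-1/4})\le CN^{-1/80}$.

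\medskip
\noindent{\em Step 2: complex variances.} Each $q_j^r(y)$ is an iterated integral of Gaussian kernels $\phi_v$, and so is analytic in the disc $|v-1|\le1/2$. Let $\theta=N^{-1/2}$. Convolution with $e^{\theta x}\phi_v(x)$ has $L^2$ operator norm
\[
\sup_u\big|e^{v(\theta+iu)^2/2}\big|=\exp\big(\theta^2|v|^2/(2\,{\rm Re}\,v)\big)\le e^{C/N}.
\]
Restriction to $(0,r)$ is a contraction. Bounding the first and last kernels in $L^2$, we get $|q_j^r(y)|\le Ce^{-y/\sqrt N}$ for $2\le j\le N$. For $j\le1$ this bound is immediate. By (\ref{legs}), $|f_{N,v}|\le CN^4e^{-R}$. Hence $v\mapsto f_{N,v}$ is an analytic $L^1(\pi_1)$-valued function of norm at most $CN^4$.

The function $\log\|f_{N,v}-f_{2N,v}\|_1$ is subharmonic. It is at most $C+4\log N$ on the disc and, by Step 1, at most $C-\frac1{80}\log N$ on the real diameter. In either half-disc, the harmonic measure of the diameter tends to $1$ as $v\to1$. So there is $r_0>0$ such that
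\[
\|f_{N,v}-f_{2N,v}\|_1\le CN^{-1/160}\qquad\mbox{for }|v-1|\le r_0 .
\]
Sum over $N,2N,4N,\dots$. It follows that $f_v$ extends analytically to this disc, and that $f_{N,v}\to f_v$ in $L^1$ uniformly on it.

\medskip
\noindent{\em Step 3: square roots.} For a function $g$ analytic in $v$, put $[g]=\sum_k(r_0/2)^k|\partial_v^kg(1)|/k!$. Cauchy's estimates give $\int[f]\,d\pi_1<\infty$ and $\int[f_N-f]\,d\pi_1\to0$.

A nonnegative $C^2$ function on an interval satisfies $(g')^2\le Cg\|g\|_{C^2}$ on the middle half of the interval. This is the inequality of Glaeser (1963), a consequence of Taylor's formula. Thus, for real $v$ near $1$,
\[
\big(\partial_v\sqrt{f_{N,v}}\big)^2\le C[f_N].
\]
Where a wick vanishes, $[f]=0$ a.e. Elsewhere $f_1>0$ a.e., since the reflection series for the Brownian density is real analytic on a connected domain. Pass to a.e.\ convergent subsequences and use dominated convergence, with the $L^1$-convergent bounds $C[f_N]$. This gives
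\[
\partial_v\sqrt{f_{N,v}}\,\Big|_{v=v_N}\to\tfrac12\dot\ell\sqrt{f_1}\quad\mbox{in }L^2(\pi_1),\qquad\mbox{whenever }v_N\to1 .
\]
In particular $\dot\ell_N^2f_{N,1}\to\dot\ell^2f_1$ in $L^1$. Together with $f_{N,1}\to f_1$, this proves the first assertion of the lemma. Also, for each $t$,
\[
\sqrt n\,\big(\sqrt{f_{N,1+t/\sqrt n}}-\sqrt{f_{N,1}}\big)-\tfrac t2\,\dot\ell_N\sqrt{f_{N,1}}\to0\quad\mbox{in }L^2(\pi_1).
\]
Le Cam's expansion of the log-likelihood (van der Vaart (1998), proof of Theorem 7.2) now gives local asymptotic normality. Uniform integrability supplies the Lindeberg condition for the triangular array. \eop

\subsection{Proof of Lemma \ref{jump}}

Here $v=1$, and constants are absolute unless marked $C_a$. Under $G_N$ the range is at least $a$, so only candles with $R\ge1$ matter. Let $p_N$ and $g_N$ be the densities of $P_{N,1}$ and $G_N$ with respect to $\pi_N$. Put
\[
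\Lambda=R+\Delta_++\Delta_-,\qquad \omega=\min\{1,\ N^{-1/2}+|c|+\min(\Delta_+,\Delta_-)\}.
\]

\medskip
\noindent{\em Step 1: ballot estimates.} For $j\ge1$,
\begin{align}
q_j^r(y)\le q_j^\infty(y)&\le C(1+y)\,j^{-3/2}e^{-y^2/2j},\label{up}\\
q_j^r(y)&\ge\frac1{Cj}\min\Big\{1,\frac{1+r-y}{\sqrt j}\Big\}e^{-y^2/2j}\qquad\mbox{if }\sqrt j\le y\le r.\label{low}
\end{align}

For (\ref{up}), tilt the steps to have mean $\theta=y/j$. This extracts the factor $e^{-y^2/2j}$. Let $u_k$ be the probability that the tilted walk stays positive for $k$ steps. Sparre Andersen's identity gives
\[
\sum_kz^ku_k=\exp\sum_{k\ge1}\frac{z^k}kP_\theta(S_k>0)\le(1-z)^{-1/2}\exp\big(C\theta(1-z)^{-1/2}\big).
\]
Since $u_k$ decreases, it follows that $u_k\le C(\theta+k^{-1/2})$. Use this for the first third of the walk. The middle third has density at most $Cj^{-1/2}$. The last third, read backwards from $y$, stays positive with probability at most $C\min\{1,(1+y)/\sqrt j\}$. This follows from Lemma~\ref{unif}(a), as the drift only lowers that probability. The product of the three bounds gives (\ref{up}).

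For (\ref{low}), write the walk conditioned on $S_j=y$ as $iy/j+\beta_i$, where $\beta$ is a bridge from $0$ to $0$. It stays in $(0,r)$ provided that
\[
|\beta_i|<\sqrt j/3\ \mbox{ for all }i,\qquad \beta_i>0\ \mbox{ for }1\le i\le j/3,\qquad \beta_i<r-y\ \mbox{ for }2j/3\le i<j .
\]
On the event that they are bounded by $\sqrt j/6$, the first third and the reversed last third of $\beta$ have joint density at least $1/C$ times that of two independent walks. Given them, the middle third stays within $\sqrt j/3$ with probability at least $1/C$.

Finally, for $x\ge0$ a Gaussian walk stays in $(-\min(x,\sqrt j/6),\sqrt j/6)$ at times $1,\dots,j$ with probability at least $\min\{1,(1+x)/\sqrt j\}/C$. To see this, let the first step fall in $(1/24,1/12)$. Then let the interpolating Brownian motion reach $\sqrt j/12$ before the lower barrier, and stay within $\sqrt j/12$ of that level for time $j$. Taking $x=0$ and $x=r-y$ proves (\ref{low}).

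\medskip
\noindent{\em Step 2: a lower bound for $p_N$.} In (\ref{legs}), keep the order in which the outer legs are the wicks. For an outer leg of height $y$, keep $j=0$ if $y=0$, and $j=1$ if $0<y<6$. If $y\ge6$, keep all $j\in[m/6,m/5]$, where $m=\min(N,y^2)$. By (\ref{low}), the sum over these $j$ is at least
\[
C^{-1}\min\{1,(1+r-y)/\sqrt N\}\,e^{-3y^2/N}.
\]
The middle leg then has $j_2\ge3N/5$, and contributes at least $C^{-1}N^{-3/2}e^{-5R^2/6}$.

Let $x=\Delta_++\Delta_-\in[0,R]$. Then $3x^2+\frac56R^2\le\frac{23}{24}(R+x)^2$, because the right side minus the left is concave in $x$ and nonnegative at both ends. Also $|c|+\max(\Delta_+,\Delta_-)\ge R/2\ge1/2$. Hence
\begin{equation}\label{plow}
p_N\ge C^{-1}\omega\,e^{-23\Lambda^2/24}.
\end{equation}

\medskip
\noindent{\em Step 3: upper bounds.} From each Gaussian piece of duration $j\ge1$ and displacement $y$, set aside the factor $e^{-0.495y^2/j}$. By (\ref{up}), what remains of $q_j^\infty(y)$ has a bounded sum over $j$, and its total mass in $y$ is at most $C(1+j)^{-1/2}$. For the middle leg, split it into halves and apply (\ref{up}) from each end. This gives
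\[
q_j^r(r)\le Cr^2j^{-5/2}e^{-r^2/2j}\le Cr^{-3}e^{-0.495r^2/j}\le CN^{-3/2}e^{-0.495r^2/j},
\]
which also holds for $j=1$.

Write $p_N=\sum t$ as the sum of the terms of (\ref{legs}). For each term let $\mathcal Q=\sum y_k^2/j_k$, the sum being over its nonempty legs. We have shown that
\begin{equation}\label{Qbound}
\sum t\,e^{0.495\mathcal Q}\le C .
\end{equation}

The density $g_N$ has the same decomposition, with one leg containing the large step. The position of that step has probability $1/N$, and its density is at most $N^{-1/2}$. It splits its leg into two Gaussian pieces, of durations $i$ and $i'$.

If that leg is the middle one, both pieces start at an extreme. For given $j_2$, what remains of the leg is then at most
\[
CN^{-3/2}\sum_{i+i'=j_2-1}(1+i)^{-1/2}(1+i')^{-1/2}\le CN^{-3/2}.
\]
If it is an outer leg, one piece starts at an extreme and the other is bounded by a free walk. What remains, summed over the duration of the leg, is at most
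\[
CN^{-3/2}\sum_{i,i'\le N}(1+i)^{-1/2}\le C .
\]
These are the same bounds as for legs without a large step.

The absolute displacements of the Gaussian pieces add up to at least $(\Lambda-a-1)\sqrt N$, and their durations to at most $N$. By the Cauchy--Schwarz inequality, the factors set aside have product at most $\exp(-0.495(\Lambda-a-1)_+^2)$. Therefore
\begin{equation}\label{gup}
g_N\le C_a\,e^{-0.49\Lambda^2}.
\end{equation}

\medskip
\noindent{\em Step 4: conclusion.} By (\ref{plow}) and (\ref{gup}),
\[
g_N^2/p_N\le C_a\,\omega^{-1}e^{-0.02\Lambda^2}.
\]
This has bounded integral against $\pi_N$. Indeed, $1/(|c|+\Delta)$ is locally integrable in the two variables $(c,\Delta)$, and the sets where a wick vanishes contribute $O(N^{-1/2}\log N)$. This proves the first assertion.

For the second, restore the variance $v$. Each $q_j^r(y)$ with $j\ge1$ is the $N(0,jv)$ density at $y$, times the probability that $\sqrt v\,\beta$ lies in a convex set containing $0$. That probability is nonincreasing in $v$. So $\partial_v\log t\le\mathcal Q/2$ at $v=1$. By Jensen's inequality, (\ref{Qbound}) and (\ref{plow}),
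\[
\dot\ell_N\le\frac12\sum\frac t{p_N}\,\mathcal Q\le\frac1{0.99}\log\frac C{p_N}\le C+2\log\frac1\omega+\Lambda^2 .
\]
Under $G_N$ the close has density at most $1$, so $\log(1/\omega)$ has bounded mean. Also $\Lambda=2R-|c|\le a+1+3R'$, where $R'$ is the normalized range of the walk with the large step removed. Since $R'$ has bounded second moment, $\int\dot\ell_N\,dG_N\le(a+C_0)^2$. \eop

\begin{thebibliography}{99}

\bibitem{AGP} Asmussen, S., Glynn, P. \& Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. {\em Ann. Appl. Probab.} {\bf 5}, 875--896.

\bibitem{BT} Ball, C. A. \& Torous, W. N. (1984). The maximum likelihood estimation of security price volatility: theory, evidence, and application to option pricing. {\em J. Business} {\bf 57}, 97--112.

\bibitem{BLL} Bollerslev, T., Li, J. \& Li, Q. (2024). Optimal nonparametric range-based volatility estimation. {\em J. Econometrics} {\bf 238}, 105548.

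\bibitem{CP} Christensen, K. \& Podolskij, M. (2007). Realized range-based estimation of integrated variance. {\em J. Econometrics} {\bf 141}, 323--349.

\bibitem{CM} Comtet, A. \& Majumdar, S. N. (2005). Precise asymptotics for a random walker's maximum. {\em J. Stat. Mech.}, P06013.

\bibitem{DH} Duval, C. \& Hoffmann, M. (2011). Statistical inference across time scales. {\em Electron. J. Statist.} {\bf 5}, 2004--2030.

\bibitem{Fe} Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

\bibitem{GK} Garman, M. B. \& Klass, M. J. (1980). On the estimation of security price volatilities from historical data. {\em J. Business} {\bf 53}, 67--78.

\bibitem{Gl} Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. {\em Ann. Inst. Fourier} {\bf 13}, 203--210.

\bibitem{Ha} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 175--194.

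\bibitem{KM} Kumar, D. \& Maheswaran, S. (2014). A reflection principle for a random walk with implications for volatility estimation using extreme values of asset prices. {\em Economic Modelling} {\bf 38}, 33--44.

\bibitem{Li} Lindvall, T. (1992). {\em Lectures on the Coupling Method}. Wiley.

\bibitem{Lo} Lorden, G. (1970). On excess over the boundary. {\em Ann. Math. Statist.} {\bf 41}, 520--527.

\bibitem{Me} Meilijson, I. (2011). The Garman--Klass volatility estimator revisited. {\em REVSTAT} {\bf 9}, 199--212. arXiv:0807.3492.

\bibitem{RS} Rogers, L. C. G. \& Satchell, S. E. (1991). Estimating variance from high, low and closing prices. {\em Ann. Appl. Probab.} {\bf 1}, 504--512.

\bibitem{SSF} Saichev, A., Sornette, D. \& Filimonov, V. (2009). Most efficient homogeneous volatility estimators. arXiv:0908.1677.

\bibitem{Si} Siegmund, D. (1985). {\em Sequential Analysis: Tests and Confidence Intervals}. Springer.

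\bibitem{vdV} van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem{VW} van der Vaart, A. W. \& Wellner, J. A. (1996). {\em Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\end{document}
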